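# Self-Calibrating RNNs: Exploding Gradients are PLS-Hard to Avoid on a Fixed Ball of Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves that exploding gradients can be a computational obstacle throughout an open set of weights. For each of the standard tanh RNN, FastRNN, FastGRNN, GRU and LSTM, it constructs a network of fixed size, a finite input alphabet and a fixed ball of weights. Any instance of polynomial local search (PLS) can then be converted into four training sequences. The gradient of their loss is exponentially large in the instance size at every point of the ball, except at points that reveal a solution. For FastRNN with residual weight $\alpha$ on sequences of length $T$, finding a point of the ball with gradient norm below a suitable constant takes polynomial time if $\alpha=O(\log T/T)$. It is PLS-complete if $\alpha\approx T^{\delta-1}$ for a fixed $0<\delta\le1$, which includes the standard RNN. The main tool is a self-calibration theorem: one input sequence of polynomial length makes every network in the ball compute with exponential precision on two numbers encoded in its own weights. The ball is specially constructed, the constants are very large, and the recurrence is assumed to run without noise.

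## 1 Introduction

**Objective**: This paper asks whether the difficulty of training recurrent networks on long sequences reflects weak optimizers and loose analyses, or a real computational barrier.

**RNN training**: Kusupati et al. [1] gave a convergence bound for FastRNN that does not grow with the sequence length $T$ when the residual weight is $\alpha=O(1/T)$. Their argument gives a bound exponential in $T$ for the standard RNN. They left open whether a lower bound accompanies it, and gave no guarantee for their gated model, FastGRNN. Without a lower bound, one cannot conclude that the residual connection removes any real obstacle.

**Fragile constructions**: A natural route to hardness is to make the network simulate a computation. Classical simulations need weights whose precision grows with the length of the computation [13, 14]. They therefore describe the loss only in a neighbourhood that shrinks with $T$. A random initialization misses that neighbourhood, and a single update can leave it. A lower bound on a fixed region must control a long computation for *all* weights in the region at once.

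**Self-calibration**: This paper shows that such control is possible. An error in the weights is the same at every time step. A suitable input sequence can make the network measure this error and cancel it, although the sequence is written without knowing the error. Each level of a recursive construction doubles the number of correct digits and multiplies the length by a constant.

**Contributions**: This paper makes two contributions.

1. It proves that, on a fixed and specially built ball of weights, the inputs can program the network's output as a function of two coordinates of the weights, with exponential precision (Theorem 3.1). The inputs are one-hot tokens, and all weight matrices and biases vary freely in the ball.
2. It deduces that finding any point of this ball with a moderate gradient is PLS-hard, with or without gates (Theorem 3.2). This applies to descent methods from every initialization in the inner half of the ball (Corollary 3.3). It separates FastRNN with small $\alpha$ from the standard RNN unless $\mathrm{FP}=\mathrm{PLS}$ (Theorem 3.4). If one-way functions exist, a random network from the ball is also hard to learn (Theorem 3.5).

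## 2 Related Work

**Exploding gradients**: The phenomenon was analysed in [2, 3]. Later work related it to the smoothness of the loss [4] and to chaotic dynamics [5]. These results show that derivatives can be large, but do not rule out a better algorithm. Convergence in polynomial time is known when the width grows with the amount of data and with $T$ [6]. The width here is constant.

**Hardness of optimization**: Global training is NP-hard in high input dimension [7]. For general functions given by circuits or machines, finding a stationary point is CLS-complete on a square [10] and PLS-complete on the plane [11]. Constrained second-order stationarity is PLS-complete as well [12]. The closest work is that of Hollender and Zampetakis [11]. Appendix C borrows their periodic layout with two opposite mazes, which builds on the labyrinth of [10]. The new difficulty is to produce such a landscape as the loss of one fixed network, on a region that does not depend on the instance.

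**Computation by RNNs**: RNNs with exact weights simulate Turing machines [13, 15] and can extract the digits of their own weights [16]. Noise injected at every step reduces bounded networks to finite automata [17]. Theorem 3.1 shows that static errors behave very differently. Hardness of learning under weight perturbations is known for feedforward networks of growing size with shrinking perturbations [18].

**Error correction**: Cancelling unknown static errors by symmetrized, recursively nested sequences is an idea from quantum control [19, 20]. Hierarchical self-simulation appears in [21]. The quantum methods concern unitary maps, for which a scalar error is a harmless phase. In an RNN a scalar error is a gain error. It compounds exponentially, and no conjugation by matrices cancels it. Appendix A removes it with a nonlinear feedback loop that also calibrates itself.

## 3 Self-Calibration and Hardness

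**Notation**: An input is a sequence $\mathbf X=[\mathbf x_1,\dots,\mathbf x_T]$ of one-hot vectors, called tokens. FastRNN computes

$$\mathbf h_t=(1-\alpha)\mathbf h_{t-1}+\alpha\tanh(\mathbf W\mathbf x_t+\mathbf U\mathbf h_{t-1}+\mathbf b),\qquad \mathbf h_0=0,\qquad f_\theta(\mathbf X)=\mathbf v^\top\mathbf h_T. \tag{1}$$

The weights are $\theta=(\mathbf W,\mathbf U,\mathbf b,\mathbf v)$. As in the analysis of [1], the rational number $\alpha\in(0,1]$ is not trained. The standard RNN is the case $\alpha=1$.

An *architecture* is FastRNN, FastGRNN, GRU or LSTM. The last three have sigmoid gates and tanh candidates. For them, $\theta$ contains all trainable parameters, and $\alpha$ is set to 1 in the statements below. The training loss $L(\theta)$ is the average of $\log(1+e^{-yf_\theta(\mathbf X)})$ over the labelled sequences $(\mathbf X,y)$.

### 3.1 Self-Calibration

A *sine recursion* computes a function $F(\xi)=t_\ell$ of $\xi\in[-1,1]^2$ by

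$$t_0=0,\qquad t_j=a_j(t_{j-1},\xi)+\sum_i c_{ji}\sin a_{ji}(t_{j-1},\xi),$$

where the $a_j$ and $a_{ji}$ are affine. Coefficients are rational or rational multiples of $\pi$. The *size* is the bit length of the description. Sine recursions can evaluate arbitrary Boolean circuits on the digits of $\xi$ (Lemma C.1).

**Theorem 3.1 (Robust Programming).** *For each architecture there are a width, a finite alphabet, an open ball $\mathcal B$ of weights, constants $r,C>0$ and a polynomial $P$, none depending on $\alpha$, with the following property. For every $\alpha$ and $m$ there are analytic maps $\xi:\mathcal B\to[-1,1]^2$ and $\Phi:\mathcal B\times[-r,r]\to\mathbb R$ such that:*

1. *The first and second derivatives of $\xi$ and $\Phi$ are bounded by $C$. Both singular values of $D\xi$ are at least $1/C$, and so is the derivative of $\xi_1$ along one fixed coordinate axis. Moreover $|\Phi(\theta,t)-t|\le r/10$ and $\partial_t\Phi\ge1/2$.*
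2. *Given a sine recursion $F$ of size at most $m$ with $|F|\le r$, and any $T\ge P(m)/\alpha$, one can compute in polynomial time a sequence $\mathbf X$ of $T$ tokens with*

$$\big\|\,f_\theta(\mathbf X)-\Phi\big(\theta,F(\xi(\theta))\big)\big\|_{C^1(\mathcal B)}\le2^{-m}.$$

The ball is chosen before the precision $m$, and the sequence does not depend on $\theta$.

The proof starts from token blocks that approximate a few maps of the plane. Reflections cancel their offsets. A small test displacement turns an error in a linear part into a translation. A quadratic map turns that translation back into a linear correction. Zooming in then suppresses the nonlinear errors. The corrected blocks implement the same kinds of maps more accurately, so the construction can be repeated.

### 3.2 Hardness of Training

PLS is the class of polynomial local search problems [8]. The following form of the problem ITER is PLS-complete [9, 11]. The input is a circuit $S:[2^n]\to[2^n]$ with $S(1)>1$. Call $v$ *active* if $S(v)>v$. A solution is an active $v$ for which $S(v)$ is not active.

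**Theorem 3.2 (Gradient Lower Bound).** *Fix an architecture and its ball $\mathcal B$. Given an ITER instance $S$, an integer $k\ge1$, $\alpha$ and any $T\ge\mathrm{poly}(|S|+k)/\alpha$, one can compute in time polynomial in $T$ four labelled sequences of length $T$ with the following property. From any rational $\theta\in\mathcal B$ with $\|\nabla L(\theta)\|_2\le2^k$, a solution of $S$ can be computed in polynomial time.*

The theorem places no condition on the loss at $\theta$ or on how $\theta$ was found. The restriction to a region is necessary, since $\theta=0$ is always stationary for (1). Descent methods obey the restriction automatically.

**Corollary 3.3 (Descent Methods).** *Fix $c>0$ and take $k$ large enough in Theorem 3.2. Let $\theta_0$ lie in the ball concentric with $\mathcal B$ of half the radius. Suppose that the unconstrained iterates $\theta_i$ are rational and satisfy*

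$$L(\theta_{i+1})\le L(\theta_i)-c\,\|\nabla L(\theta_i)\|_2\,\|\theta_{i+1}-\theta_i\|_2 .$$

*Then the first iterate with gradient norm at most $2^k$ lies in $\mathcal B$, and so yields a solution of $S$.*

This covers full-batch gradient descent, clipped or not, with an Armijo line search or a step size below the inverse smoothness constant. Stochastic methods are covered by Theorem 3.2 for as long as they stay in $\mathcal B$.

**Theorem 3.4 (Role of the Residual Connection).** *For FastRNN there is a constant $G$ such that every training set over the alphabet has a point $\theta\in\mathcal B$ with $\|\nabla L(\theta)\|_2\le G$. One can be found with $e^{O(1+\alpha T)}$ gradient evaluations, hence in polynomial time if $\alpha=O(\log T/T)$. For every fixed rational $0<\delta\le1$, finding one is PLS-complete when $\alpha=1/\lceil T^{1-\delta}\rceil$, even with four training sequences.*

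The network and the ball are the same in both regimes. Unless $\mathrm{FP}=\mathrm{PLS}$, the scaling $\alpha\approx1/T$ of [1] therefore cannot be relaxed by any power of $T$ for this problem.

### 3.3 Hardness of Learning

**Theorem 3.5 (Random Teachers).** *Assume that one-way functions exist. Fix an architecture, with $\alpha=1/\lceil T^{1-\delta}\rceil$ in the case of FastRNN. There are efficiently samplable distributions on sequences of length $T$ with the following property. If $\theta$ is uniform in $\mathcal B$ and samples are labelled by $\operatorname{sign}f_\theta$, then no polynomial-time learner predicts a fresh label with probability $3/4$ for all large $T$.*

The learner may use any hypothesis class, including wider networks.

## 4 Conclusions

This paper showed that a recurrent network of fixed size can be made to correct its own weight errors. As a result, four sequences can make it PLS-hard to avoid exploding gradients on a fixed ball. A residual weight of $O(\log T/T)$ removes the obstacle, while the presence of trainable gates does not. These are worst-case statements about the data. The ball is small, the polynomial $P$ has very high degree, and nothing is claimed about typical initializations or rounded arithmetic. Whether the hardness holds on most of the chaotic region of weight space remains open.

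## References

[1] A. Kusupati, M. Singh, K. Bhatia, A. Kumar, P. Jain, M. Varma. FastGRNN: A fast, accurate, stable and tiny kilobyte sized gated recurrent neural network. NeurIPS, 2018.

[2] Y. Bengio, P. Simard, P. Frasconi. Learning long-term dependencies with gradient descent is difficult. I­EEE Trans. Neural Networks, 1994.

[3] R. Pascanu, T. Mikolov, Y. Bengio. On the difficulty of training recurrent neural networks. ICML, 2013.

[4] A. Ribeiro, K. Tiels, L. Aguirre, T. Schön. Beyond exploding and vanishing gradients: analysing RNN training using attractors and smoothness. arXiv:1906.08482.

[5] J. Mikhaeil, Z. Monfared, D. Durstewitz. On the difficulty of learning chaotic dynamics with RNNs. arXiv:2110.07238.

[6] Z. Allen-Zhu, Y. Li, Z. Song. On the convergence rate of training recurrent neural networks. NeurIPS, 2019.

[7] A. Blum, R. Rivest. Training a 3-node neural network is NP-complete. Neural Networks, 1992.

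[8] D. Johnson, C. Papadimitriou, M. Yannakakis. How easy is local search? JCSS, 1988.

[9] T. Morioka. Classification of search problems and their definability in bounded arithmetic. Master's thesis, University of Toronto, 2001.

[10] J. Fearnley, P. Goldberg, A. Hollender, R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. JACM, 2022.

[11] A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157.

[12] A. Kontogiannis, I. Panageas, V. Pollatos. The computational complexity of avoiding strict saddle points in constrained optimization. arXiv:2604.02285.

[13] H. Siegelmann, E. Sontag. On the computational power of neural nets. JCSS, 1995.

[14] H. Siegelmann, E. Sontag. Analog computation via neural networks. Theoretical Computer Science, 1994.

[15] J. Kilian, H. Siegelmann. The dynamic universality of sigmoidal neural networks. Information and Computation, 1996.

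[16] P. Koiran, E. Sontag. Vapnik–Chervonenkis dimension of recurrent neural networks. Discrete Applied Mathematics, 1998.

[17] W. Maass, P. Orponen. On the effect of analog noise in discrete-time analog computations. Neural Computation, 1998.

[18] A. Daniely, N. Srebro, G. Vardi. Computational complexity of learning neural networks: smoothness and degeneracy. NeurIPS, 2023.

[19] K. Khodjasteh, D. Lidar, L. Viola. Arbitrarily accurate dynamical control in open quantum systems. Physical Review Letters, 2010.

[20] A. Bouland, T. Giurgica-Tiron. Efficient universal quantum compilation: an inverse-free Solovay–Kitaev algorithm. arXiv:2112.02040.

[21] P. Gács. Reliable computation with cellular automata. JCSS, 1986.

[22] M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks, 1993.

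[23] C. Bennett. Logical reversibility of computation. IBM J. Research and Development, 1973.

[24] A. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026.

[25] O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. JACM, 1986.

[26] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. SIAM J. Computing, 1999.

## A Calibration Analysis

**Conventions**: Norms are maximum norms, and all maps are holomorphic. A *word* is a composition, written from right to left. A perturbed map has the same name as the ideal map it approximates.

The parameter $\gamma\in\mathbb C\setminus\{0\}$ is small, and $O(\gamma^a)$ means $O(|\gamma|^a)$. Lemmas A.1 and A.2 involve finitely many words. Their implied constants and the radii of their "fixed balls" do not depend on $\gamma$, the perturbation or the state dimension. Cauchy's estimates are used freely.

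Every new coordinate or parameter below comes from an algebraic formula in Taylor coefficients or from the implicit function theorem. It is therefore holomorphic in the weights $\theta$, and real for real $\theta$.

### A.1 One Round in the Plane

Write $z=(p,q)$, $B_1(z)=pz$ and $B_2(z)=(0,p^2)$. Matrices act on homogeneous quadratic maps by $Q\mapsto gQ(g^{-1}\cdot)$. This representation of $SL_2(\mathbb Z)$ is the sum of two absolutely irreducible ones, of dimensions 2 and 4. They contain $B_1$ and $B_2$ respectively. By the Jacobson density theorem, some projection $\Pi_i$ onto the line through $B_i$ is a rational combination of group elements.

Let $n_0$ be a multiple of 6 and of all the denominators, and put $\Lambda=\mathbb Z[1/n_0]$. The scalar $cI$ acts as $1/c$. Hence each $\Pi_i$ is a plain sum of elements of $GL_2(\Lambda)$.

Fix a finite generating set $\mathcal S$ of $GL_2(\Lambda)$ that is closed under inverses. Let it contain $I$, $R=-I$, the coordinate swap, $\operatorname{diag}(1,-1)$, $\operatorname{diag}(1,2)$ and $(p,q)\mapsto(p,q+p)$. Other elements of $GL_2(\Lambda)$ stand for fixed words in $\mathcal S$. Put $\overline W=RWR$. Let $H$ be the group of the eight signed permutation matrices.

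With $\lambda=\gamma^N$, the *ideal maps* are the elements of $\mathcal S$ together with

$$\tau_1=z+\gamma^2e_1,\qquad\tau_2=z+\gamma^2e_2,\qquad\tau_3=z+\gamma^2\xi,$$

$$\nu_1=z+\lambda B_1(z),\qquad\nu_2=z+\kappa\lambda B_2(z),\qquad\Gamma_+=z/\gamma,\qquad\Gamma_-=\gamma z.$$

Here $\|\xi\|,|\kappa|\le2$. Errors of $\Gamma_\pm$ are always measured on the normalized maps $\Gamma_+(\gamma z)$ and $\Gamma_-(z)/\gamma$.

**Lemma A.1.** *Let $20\le N<40$ and $\varepsilon=|\gamma|^{2N-4}$. Suppose that given maps are within $O(\varepsilon)$ of the ideal ones on a fixed ball. If $\gamma$ is small enough, there are words, depending only on $N$, and a new affine coordinate $z'$ with $z=O(\varepsilon)+\gamma^2(I+O(\gamma))z'$, such that the following hold.*

1. *On $\|z'\|\le1$, the words are within $O(\gamma^2\varepsilon)$ of the ideal maps with parameters $N+1$, $\gamma(1+O(\gamma))$, $\xi+O(\gamma)$ and $\kappa+O(\gamma)$. If desired, the factor $\gamma^2$ in the new $\tau_j$ can be replaced by $\gamma^4$.*
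2. *On a fixed ball, an encoder word sends the point with old coordinate $z$ to a point with new coordinate $z+O(\gamma)$. A decoder word does the reverse.*

*Proof.* We use $|\lambda|^2\le\varepsilon$ and $\varepsilon/|\lambda|\le|\gamma|^{16}$ throughout.

**Removing offsets**: Move the origin to the fixed point of $R$, which is $O(\varepsilon)$ away. The normalized $\Gamma_\pm$ now have value $O(\varepsilon/\gamma)$ at 0. All other errors remain $O(\varepsilon)$.

Consider words $z+u+e(z)$ with $u=O(\varepsilon/\gamma)$, $e=O(\varepsilon)$ and $e(0)=0$. Up to $O(\varepsilon^2/\gamma)$, composition adds their offsets $u$, and $W\mapsto\overline W$ negates them. The word $AWA^{-1}\,\overline{AA^{-1}}$ has offset $Au$. In particular, offsets can be halved.

Let $(A,A')$ be an inverse pair in $\mathcal S$, or the pair $(\Gamma_+,\Gamma_-)$. Let $A^\circ$ be the ideal matrix of $A$. The words $AA'$ and $ARA'R$ are of the above type, with offsets $A(0)\pm A^\circ A'(0)$. So we obtain words with offsets $-A(0)$ and $-A^\circ A'(0)$. Apply the first after $A$, for each $A\in\mathcal S\setminus\{R\}$ and for $\Gamma_+$. Apply the second before $\Gamma_-$.

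Using these corrected maps, replace $\nu_i$ by the composition of its conjugates $c\,\nu_i(z/c)$ for $c=-3,\frac32,\frac32$. The offset cancels because $\sum c=0$. The quadratic term is kept because $\sum1/c=1$.

Finally, change coordinates by a matrix $I+O(\varepsilon\gamma^{-2})$ so that $\tau_j(0)=\gamma^2e_j$ for $j=1,2$. Reset $\xi=\tau_3(0)/\gamma^2$. Every map now has constant error $O(\varepsilon^2/\gamma)$, linear error $O(\varepsilon\gamma^{-2})$ and nonlinear error $O(\varepsilon)$.

**Pulses**: A *pulse* is a word

$$P(z)=z+\gamma^2u(P)+X(P)z+e(z),\qquad u(P),\,X(P)=O(\varepsilon\gamma^{-2}),$$

where $e=O(\varepsilon)$ vanishes to second order at 0. It is *null* if $u(P)=O(\varepsilon\gamma^4)$. The empty word $\emptyset$ is null. Write $\approx$ for equality up to $O(\varepsilon\gamma^2)$.

Composition of pulses adds $u$ and $X$. Conjugation by $A\in GL_2(\Lambda)$ sends them to $Au$ and $AXA^{-1}+X(AA^{-1})$. Both operations preserve nullity. For $j=1,2$, evaluating $P$ at $\gamma^2e_j$ gives

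$$u(\bar\tau_jP\tau_j)\approx u(P)+X(P)e_j+u(\bar\tau_j\tau_j),\qquad X(\bar\tau_jP\tau_j)\approx X(P)+X(\bar\tau_j\tau_j). \tag{2}$$

This converts a linear error into an offset. For the reverse conversion, put $P^+=\Gamma_+^{N+2}P\,\Gamma_-^{N+2}$. It satisfies $\lambda P^+(0)=u(P)+O(\varepsilon^2\gamma^{-4})$, so $P^+(0)=O(\gamma^{14})$. Its nonlinear part is still $O(\varepsilon)$, because the argument is contracted first. Define

$$\mathsf F[P]=\bar\nu_1\,\overline{P^+}\,\nu_1\,P^+,\qquad \mathsf F_0[P]=\bar\nu_1\,\nu_1\,\overline{P^+}\,P^+.$$

In both words the two displacements cancel up to $O(\varepsilon\gamma^{-2}\cdot\gamma^{14})$. The two quadratic terms cancel up to $O(\varepsilon)$. So both words are null pulses. In $\mathsf F[P]$, the map $\nu_1$ is differentiated at $P^+(0)$ instead of at 0. Hence

$$X(\mathsf F[P])\approx X(\mathsf F_0[P])+DB_1(u(P)),\qquad X(\mathsf F_0[P])\approx2X(P)+X(\mathsf F_0[\emptyset]), \tag{3}$$

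where $DB_1(u)=u_1I+ue_1^\top$.

**Negating a linear error**: A *rule* $\mathsf K$ inserts copies of a null pulse $W$ into a fixed word and returns a null pulse. Its *response* is a linear operator $\mathcal T$ with

$$X(\mathsf K[W])\approx\mathcal TX(W)+X(\mathsf K[\emptyset]).$$

Responses can be added by concatenating rules, and composed by nesting them. Conjugation by $g$ has response $\mathrm{Ad}_g$. So $\mathcal A=\sum_{g\in H}\mathrm{Ad}_g$ is a response, and $\mathcal AX=4\operatorname{tr}(X)I$.

Now apply $\mathsf F$ to the conjugate of $\bar\tau_1W\tau_1$ by $-2I$. By (2) and (3), this rule has response $\mathcal FX=2X-2DB_1(Xe_1)$. Since $\mathcal FI=\operatorname{diag}(-2,0)$, we have $\mathcal{AFA}=-8\mathcal A$. Therefore

$$\mathcal{AFA}+7\mathcal A+\sum_{g\in H\setminus\{I\}}\mathrm{Ad}_g=-\mathrm{id}$$

is the response of some rule $\mathsf K$. This rule has an error of its own, which we cancel by feeding the rule to itself. The null pulse $W^*=\mathsf K\big[W\,\mathsf K[\emptyset]\big]$ satisfies

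$$X(W^*)\approx-X(W). \tag{4}$$

**Removing linear errors**: Call a quantity *measurable* if, up to $\approx$, it is a fixed $\Lambda$-linear combination of coordinates of $u(P)$ for fixed pulses $P$. By (2), the entries of $X(P)$ are measurable for every pulse $P$.

Conversely, every matrix with measurable entries is $\approx X(W)$ for a fixed null pulse $W$. Indeed, the integer span of $GL_2(\Lambda)$ contains all matrices over $\Lambda$. So for measurable $c$ there are pulses with $u\approx ce_1$ and with $u\approx ce_2$. By (3) and (4), the words $\mathsf F[P]\,\mathsf F_0[P]^*$ then realize $c\operatorname{diag}(2,1)$ and $c\,e_2e_1^\top$. Conjugate by the swap and cancel the error of the swaps by (4). This gives $c\operatorname{diag}(1,2)$ and $c\,e_1e_2^\top$. These four matrices span, since $1/3\in\Lambda$.

Write the linear part of each map $g$ as $g^\circ(I+X_g)$. Once $X_g$ is known to be measurable, we cancel it by composing $g$ with a null pulse. We proceed in three stages.

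1. The word $RR$ is a pulse with $X\approx2X_R$. For $g=\tau_j$ or $\nu_i$, the word $\bar gg$ is a pulse with $X\approx2X_R+2X_g$. So we can correct $R$, the $\tau_j$ and the $\nu_i$.
2. For an integer vector $k$, the corrected maps give a word $\tau^k$ that translates by $\gamma^2k$. Its error is $O(\varepsilon\gamma^4)$ on $\|z\|=O(\gamma^2)$. For $A\in\mathcal S$, take $k=n_0^ae_j$ with $Ak$ integral. The pulse $A^{-1}\tau^{-Ak}A\tau^k$ has $u\approx X_Ak$. So we can correct $A$.
3. For $g\in H$, the pulse $\Gamma_+g\Gamma_-g^{-1}$ now has $X\approx X_{\Gamma_+}+gX_{\Gamma_-}g^{-1}$. Put $c=\frac12\operatorname{tr}X_{\Gamma_-}$. Averaging over $H$ shows that $X_{\Gamma_+}+cI$ is measurable, and hence so is $X_{\Gamma_-}-cI$. Cancel the first after $\Gamma_+$ and the second before $\Gamma_-$. Then replace $\gamma$ by $\gamma(1+c)$.

All maps now have constant error $O(\varepsilon\gamma^6)$, linear error $O(\varepsilon\gamma^2)$ and nonlinear error $O(\varepsilon)$. Here the $\tau_j$ are still compared with translations that use the old value $s$ of $\gamma^2$. The present words $\Gamma_-^2$ and $\Gamma_+^2$ will be the encoder and the decoder.

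**Zooming in**: Replace $\nu_i$ by $\Gamma_-\nu_i\Gamma_+$, and pass to the coordinate $z/s$. Put $\varepsilon'=|\gamma|^2\varepsilon$ and $\lambda'=\gamma\lambda$. On any fixed ball, the linear maps and $\Gamma_\pm$ now have error $O(\varepsilon')$. The $\tau_j$ are within $O(\varepsilon')$ of the translations by $e_1$, $e_2$ and $\xi$.

The $\nu_i$ have in effect been zoomed by the factor $\gamma$ only. Their quadratic terms are multiplied by $\gamma$ and their higher terms by $O(\gamma^2)$. So $\nu_i=z+\lambda'Q_i(z)+O(\varepsilon')$, with quadratic maps $Q_1=B_1+O(\varepsilon/\lambda)$ and $Q_2=\kappa B_2+O(\varepsilon/\lambda)$.

Compose the conjugates of $\nu_i$ by the terms of $\Pi_i$. Since $|\lambda'|^2\le\varepsilon'$, this gives new words

$$\nu_1=z+\mu\lambda'B_1+O(\varepsilon'),\qquad\nu_2=z+\kappa'\lambda'B_2+O(\varepsilon'),$$

where $\mu-1$ and $\kappa'-\kappa$ are $O(\varepsilon/\lambda)$.

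**Renewing the translations**: It remains to make the translations small again and to correct $\mu$. The word $\bar\nu_1\bar\tau_1\nu_1\tau_1$ equals $z+\mu\lambda'(\operatorname{diag}(2,1)z+e_1)+O(\varepsilon')$. Composing its conjugates over $H$ gives

$$\Sigma_+=(1+12\mu\lambda')z+O(\varepsilon').$$

Exchanging $\nu_1$ and $\bar\nu_1$ gives $\Sigma_-$, with the opposite sign.

Suppose that $P=z+u+O(\varepsilon')$ with $u=O(1)$. Then $\overline P\,\Sigma_+P\,\Sigma_-=z+12\mu\lambda'u+O(\varepsilon')$. Conjugate this by $\frac1{12}I$, and then $N+1-j$ times by $W\mapsto\Gamma_+W\Gamma_-$. For $j\in\{0,2,4\}$ we get a word

$$\mathsf S_j[P]=z+u'+O(\varepsilon'),\qquad u'=\gamma^j\big(\mu u+O(\varepsilon'/\lambda')\big).$$

For $j=2$ or $4$, replace each $P\in\{\tau_1,\tau_3\}$ by $\mathsf S_j\big[P^3\,\overline{\mathsf S_0[P]}^{\,2}\big]$. Compose the new $\tau_1$ with its conjugate by $\operatorname{diag}(1,-1)$, and conjugate by $\frac12I$. The result is

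$$z+\gamma^j\phi\,e_1+O(\varepsilon'),\qquad\phi=\mu(3-2\mu)+O(\varepsilon'/\lambda').$$

Take this as $\tau_1$, and its conjugate by the swap as $\tau_2$. Pass to the coordinate $z/\phi$. The translations now have the required form, and the coefficient of $B_1$ becomes $\mu\phi\lambda'$. Since

$$\mu^2(3-2\mu)=1+O(\varepsilon^2/\lambda^2)=1+O(\varepsilon'/\lambda'),$$

this coefficient is $\lambda'+O(\varepsilon')$. That proves the first claim. The second follows because the linear part of the total change of coordinates is $\gamma^2(I+O(\gamma))$. ∎

### A.2 Hidden Dimensions and Iteration

A network has more than two state variables. Fix $r_0>0$ such that the ideal maps send $\|z\|\le r_0$ into $\|z\|\le1/2$. For $\Gamma_+$, use the domain $\|z\|\le r_0|\gamma|$.

A *kit* with parameters $(\gamma,\xi,\kappa)$ has two parts. One is a chart $(z,w)$ on the complexified state space, ranging over $\|z\|,\|w\|<1$. The other is a token sequence $W_g$ for each ideal map $g$ with $N=20$. On the domain above, and for all $\|w\|<1$, we require that:

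- the $z$-component of $W_g(z,0)$ is within $|\gamma|^{37}$ of $g(z)$;
- $\|W_g(z,w)-W_g(z,0)\|\le|\gamma|^{37}$;
- the $w$-component of $W_g$ has norm at most $1/2$.

**Lemma A.2.** *If $|\gamma|$ is below an absolute constant, then fixed words in any kit form a new kit, with parameters $\gamma^2(1+O(\gamma))$, $\xi+O(\gamma)$ and $\kappa+O(\gamma)$. There are fixed encoder and decoder words between the two charts, with error $O(\gamma)$ in $z$.*

*Proof.* First we reduce the dependence on $w$. Suppose that it is at most $\eta$, and write $W_I=(J_1,J_2)$. Define $\pi(z,w)=z+O(\eta)$ by $J_1(\pi,0)=J_1(z,w)$. The states $W_I(z,w)$ and $W_I(\pi,0)$ have equal $z$-components, and their $w$-components differ by $O(\eta)$. Cauchy's estimate in $w$ gives

$$W_gW_I(z,w)-W_gW_I(\pi,0)=O(\eta^2).$$

So in the chart $(\pi,w)$, the words $W_gW_I$ depend on $w$ by only $O(\eta^2)$. A fixed number of repetitions makes the dependence smaller than any prescribed power of $\gamma$. The errors at $w=0$ remain $O(\gamma^{37})$, or $O(\gamma^{36})$ for the normalized $\Gamma_\pm$.

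Apply Lemma A.1 to the planar maps at $w=0$, for $N=20,\dots,39$ in turn. Use the option $\gamma^4$ in the last round. The errors become $O(\gamma^{76})$. Replace $\Gamma_\pm$ by their squares, whose normalized errors are $O(\gamma^{75})$. We now have the ideal maps for $N=20$ and the parameter $\gamma^2$, with error $O(\gamma)\,|\gamma^2|^{37}$.

These finitely many words, and the change of scale, amplify intermediate errors by at most a fixed power of $1/|\gamma|$. Prescribing a higher power in the first step makes the actual words follow the planar ones to within $O(\gamma^{100})$. This gives the first two requirements, as well as the encoder and decoder. The third requirement is inherited from the last factor of each word. ∎

Start from a kit with a sufficiently small real $\gamma_0$, and apply the lemma $k$ times. Lengths grow by a factor $2^{O(k)}$, while

$$\log|\gamma_k|=2^k\big(\log\gamma_0+O(\gamma_0)\big),\qquad\xi_k=\xi_0+O(\gamma_0),\qquad\kappa_k=\kappa_0+O(\gamma_0). \tag{5}$$

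The errors of the encoders and decoders are summable. Their compositions over all levels therefore have error $O(\gamma_0)$ on a ball of absolute radius.

### A.3 The Network

**Lemma A.3.** *For every small $\gamma_0$, each architecture has a finite alphabet and a complex polydisc of weights with real centre, both independent of $\alpha$, such that the following holds. Fixed sequences of length $O(1/\alpha)$ form a kit with parameters $(\gamma_0,\xi_0,1)$ for all weights in the polydisc. Here $\xi_0$ is a constant multiple of two of the weights, and it ranges over $\|\xi_0\|<1/2$. The readout is $p+O(\gamma_0)$. Any number of padding tokens takes the initial state to a state with $\|z\|\le\gamma_0$ and $\|w\|\le1/2$.*

*Proof.* Let $\zeta=(z,y)\in\mathbb C^4$. Assign a polynomial map $F_{\mathbf x}(\zeta)$ to each token:

- $(z,g(z))$, with one token for each ideal map $g$;
- $(y,y)$ for a copy token;
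- $0$ for the padding token.

Given $\delta>0$, we find $\mathbf M$, $\mathbf W$ and a matrix $\mathbf C$ of rank 4 such that

$$\|\mathbf C\tanh(\mathbf M\zeta+\mathbf W\mathbf x)-F_{\mathbf x}(\zeta)\|\le\delta\qquad(\|\zeta\|\le3).$$

Choose $b,b'$ such that $\psi(t)=\tanh(t+b)-\tanh(t+b')$ has nonzero Taylor coefficients of orders 0, 1 and 2. For a linear form $\ell$, divided differences of $\psi(a\ell(\zeta))$ in the small slope $a$ approximate $1$, $\ell$ and $\ell^2$, as in [22]. These functions span the polynomials of degree at most two.

Each term uses two neurons with equal rows of $\mathbf M$ and opposite columns of $\mathbf C$. Its own token gives them the offsets $b,b'$. All other tokens give them offset zero, so that they cancel. The term $\gamma_0^2\xi_0$ is supplied by two more neurons, as $(\gamma_0^2/\delta)\tanh(\delta\xi_0)$, where $\delta\xi_0$ is a pair of entries of $\mathbf W$. With small slopes, each neuron is bounded by 2 and is 1-Lipschitz in $\zeta$.

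Set $\mathbf U=\mathbf{MC}$ and $\mathbf b=0$, and let $\mathbf v^\top$ be the first row of $\mathbf C$. Then $\zeta=\mathbf{Ch}$ obeys

$$\zeta\leftarrow(1-\alpha)\zeta+\alpha F_{\mathbf x}(\zeta)+O(\alpha\delta).$$

Let $d$ be the width. Let $\mathbf h^\perp$ be orthonormal coordinates of the projection of $\mathbf h$ onto $\ker\mathbf C$. Use the chart with $w=(y/2,\ \mathbf h^\perp/(8\sqrt d))$.

Let $W_g$ consist of $\lceil t_0/\alpha\rceil$ tokens $g$, followed by as many copy tokens. The first phase holds $z$ and sets $y$ to $g(z)$. The second holds $y$ and copies it to $z$. The errors, and the dependence on the initial $w$, are $O(e^{-t_0}+t_0\delta/\gamma_0)$. Choose $t_0$ large and then $\delta$ small. The requirements of a kit hold with room to spare.

Likewise, a block of $\lceil t_0/\alpha\rceil$ padding tokens maps the chart into the stated set. Any shorter block maps $\mathbf h_0$ into that set.

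By the discrete Gronwall inequality, a block of $O(1/\alpha)$ steps is Lipschitz in $\theta$, uniformly in $\alpha$. So all requirements persist when the remaining weights vary in a small polydisc.

For the gated models, take $\alpha=1$ above and saturate the gate biases. FastGRNN, with both of its scalars equal to $1/2$, and GRU then converge to the standard RNN, uniformly on the relevant bounded complex set. LSTM converges to the same recurrence with activation $\tanh\circ\tanh$, to which the construction also applies. Its cell state is forgotten in the limit and is included in $w$ after scaling. A large finite choice of biases, and a neighbourhood of it, therefore suffices. ∎

## B Programming Analysis

**Substitution**: We use the following consequence of the chain rule. Suppose that $\ell$ maps are composed, and that their first and second derivatives are at most $2^b$ within distance $2^{-b}$ of the trajectory. Changing each map by $\delta$ in $C^1$ changes the result by at most $2^{O(b\ell)}\delta$ in $C^1$, provided that this is less than $2^{-b}$. Thus polynomially many bits of accuracy per step suffice.

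**Basic instructions**: At level $k$ there is an absolute power of two $r_1$ for which the following maps, and their inverses, are available on $\|z\|\le10r_1$ with error $O(\gamma^{14})$:

$$A\in\mathcal S,\qquad z+r_1e_1,\qquad z+r_1\xi,\qquad Q(p,q)=(p,q+\kappa p^2).$$

The translations come from conjugating $\tau_1$ and $\tau_3$ by $r_1I$, and then twice by $\Gamma_+$.

For $Q$, use (5) to pick a power of two $\delta$, independent of $\theta$, with $|\gamma|^{1.01}\le\delta\le|\gamma|$. Put $M=(\delta/\gamma)^{20}\operatorname{diag}(1,\delta^{20})$. For the ideal maps, $M^{-1}\nu_2M=Q$. Implement $M$ by halving $q$ repeatedly, and then twenty times applying $\delta I$ followed by $\Gamma_+$. Implement $M^{-1}$ in reverse. Every partial product of $M$ has norm at most 1 and inverse of norm at most $|\gamma|^{-22}$. There are $O(\log(1/|\gamma|))$ steps, each with error $O(\gamma^{37})$. So the total error is $O(\gamma^{14})$.

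**Programs**: A *program* is a list of exact operations of three kinds:

- swap $p$ and $q$;
- multiply $q$ by $-1$, $2$ or $1/2$;
- add $\pm2^ju$ to $q$, where $u\in\{1,\xi_1,\xi_2,p,\kappa p^2\}$.

Suppose that the length and all $|j|$ are polynomial, and that all values are at most $2^{\mathrm{poly}}$. Then the program can be run by polynomially many basic instructions inside $\|z\|\le10r_1$.

To see this, scale the state by $2^{-b}$ for a large polynomial $b$. To add a power-of-two multiple of $p$ or $\kappa p^2$, shrink the coordinates suitably, apply the basic shear, and undo the shrinking. To add a small multiple of $1$ or $\xi_i$, take the commutator of $q\leftarrow q+2^jp$ with a basic translation, swapped if necessary. Binary expansions allow arbitrary real multiples, to any polynomial number of bits.

**Eliminating $\kappa$**: If translation by $c$ is available, then so is translation by $\kappa c^2$, because

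$$\kappa(p+c)^2+\kappa(p-c)^2-2\kappa p^2=2\kappa c^2.$$

Start from $c=1$ and iterate $c\leftarrow2c-\kappa c^2$. Each iteration squares $1-\kappa c$. It multiplies the length, and the logarithm of the largest intermediate value, by at most a constant. Logarithmically many iterations give translation by $1/\kappa$ to exponential accuracy.

In the coordinate $\kappa z$ we may therefore assume that $\kappa=1$, after renaming $\kappa\xi$ as $\xi$.

**Lemma B.1.** *A sine recursion $F$ of size $m$ has a program of size $\mathrm{poly}(m,m')$ that takes $0$ to $(F(\xi),0)$, up to $2^{-m'}$ in $C^1$.*

*Proof.* It suffices to approximate $q\leftarrow q+c\sin u$, where $u=\omega p+a(\xi)$ is affine, for $|p|,|q|\le2^b$. One step of the recursion then accumulates its terms in $q$, swaps the coordinates, and erases the old value by repeated halving. After a negligible change, we may assume that $|\omega|\ge2^{-\mathrm{poly}}$.

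Apply in turn the scalar map $p\mapsto1-u^2/(2\cdot4^K)$, then $K$ copies of $p\mapsto2p^2-1$, and then $p\mapsto(c/\omega)p$. The result is

$$(c/\omega)\cos\big(2^{K+1}\arcsin(u/2^{K+1})\big).$$

For polynomial $K$, this is exponentially close to $(c/\omega)\cos u$ in $C^2$.

Replace each of these scalar maps $f$ by $(p,q)\mapsto(f(p)+\delta q,\ p)$, where $\delta$ is a small power of two. These maps and their inverses are programs. Their composition $A=(A_1,A_2)$ has constant Jacobian determinant $\Delta$. For $\delta=2^{-\mathrm{poly}}$, the function $A_1(p,0)$ is as close to the scalar composition as needed.

Now compute, displace and uncompute, in the manner of [23]:

$$A^{-1}\big(A(z)-\eta\Delta e_2\big)=z+\eta\,(\partial_qA_1,\ -\partial_pA_1)+O(2^{\mathrm{poly}}\eta^2)\quad\text{in }C^1.$$

Multiply $q$ by $\eta$ beforehand, and divide it by $\eta$ afterwards. The result is $(p,\ q-\partial_pA_1(p,0))+O(2^{\mathrm{poly}}\eta)$. For a power of two $\eta=2^{-\mathrm{poly}}$, this is the required map. The backward pass stays close to the forward pass, so all values are at most $2^{\mathrm{poly}}$. ∎

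**Proof of Theorem 3.1**: Fix a small $\gamma_0$ and take the network of Lemma A.3. Let $\mathcal B$ be a real ball inside the concentric polydisc with half the radii. Let $r$ be a small absolute constant.

For a level $k$, the sequence $\mathbf X$ consists of the following, in order of time:

1. padding tokens, then the encoders up to level $k$;
2. halvings that erase the initial value of $z$;
3. the scaled program of Lemma B.1, then doublings that undo the scaling;
4. the word $W_I$ of level $k$, then the decoders.

Set $\xi=\kappa_k\xi_k$. Let $\Phi(\theta,t)$ be the network's output when the last stage is applied to $z=(t/\kappa_k,0)$ and $w=0$. On the complex polydisc and for $|t|\le2r$, we have $\xi=\xi_0+O(\gamma_0)$ and $\Phi=t+O(\gamma_0)$. Cauchy's estimates give the first assertion.

Stages 2 and 3 contain $\mathrm{poly}(m)$ basic instructions, and this number does not depend on $k$. Their ideal run stays in the allowed region for complex $\theta$ within $2^{-\mathrm{poly}(m)}$ of $\mathcal B$. For those $\theta$, the actual $z$ differs from the ideal one by at most $2^{\mathrm{poly}(m)}|\gamma_k|$. The word $W_I$ removes the dependence on $w$ up to $|\gamma_k|^{37}$. The decoded output is bounded and holomorphic on a domain of fixed size, so it has a bounded Lipschitz constant.

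Cauchy's estimate in $\theta$ turns these bounds into a $C^1$ error of $2^{\mathrm{poly}(m)}\sup|\gamma_k|$. By (5), some $k=O(\log m)$ makes this negligible, for all recursions of size at most $m$ at once. The length before padding is $\mathrm{poly}(m)\,2^{O(k)}/\alpha$. ∎

## C Hardness Analysis

### C.1 Circuits

For an integer $M$, let

$$\rho(t)=\frac{\int_t^1\sin^{2M+1}(\pi u)\,du}{\int_0^1\sin^{2M+1}(\pi u)\,du}.$$

This is an even trigonometric polynomial of period 2 with rational coefficients. It decreases from 1 to 0 on $[0,1]$, with $|\rho'|=O(M)$ and $\rho(t)+\rho(t+1)=1$. Within distance $0.45$ of the integers, $1-\rho$ is $e^{-\Omega(M)}$-close in $C^1$ to $\mathrm{par}(t)$, the parity of the nearest integer.

Put $(x,y)=2^K(\xi_1+2,\ \xi_2+2)$.

**Lemma C.1.** *Let a circuit compute an integer $E(i,j)$, and let $e,e'\in\{0,1\}$. There is a sine recursion of size $\mathrm{poly}(|E|,K,M)$ that is within $2^{\mathrm{poly}(|E|,K)}e^{-\Omega(M)}$ of $E(i,j)$ in $C^1$ wherever*

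$$|x-i|,\,|y-j|\le0.6,\qquad i\equiv e,\quad j\equiv e'\pmod 2.$$

*Its $C^1$ norm everywhere is at most $(2M)^{\mathrm{poly}(|E|,K)}$.*

*Proof.* Store bits as the base-4 digits of $t$. Digit $l$ is $\mathrm{par}(t/4^l)$, and the argument is within $1/3$ of an integer.

The number $x'=(x-e)/2$ is within $0.3$ of the integer $(i-e)/2$. As in phase estimation [24], the bits of that integer are

$$b_0=\mathrm{par}(x'),\qquad b_l=b_{l-1}\,\mathrm{par}(x'/2^l-0.7)+(1-b_{l-1})\,\mathrm{par}(x'/2^l-0.2).$$

The argument selected by $b_{l-1}$ is within $0.35$ of an integer. Read $y$ in the same way. Then append the value $1-bb'$ of each NAND gate, and finally output a weighted sum of digits.

Replace $\mathrm{par}$ by $1-\rho$. Products expand into sums of sines, so this gives a sine recursion. An unselected parity has $C^1$ norm $O(M2^K)$, and it is multiplied by a bit that is exponentially close to zero. Substitution gives the first bound. Every computed bit lies in $[0,1]$, so the chain rule gives the second. ∎

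### C.2 A Periodic Maze

**Lemma C.2.** *For an ITER instance, put $Z=8\cdot2^n$. There is a polynomial-time function $E:\mathbb Z^2\to\mathbb Z$ with $|E(i,j)-i-j|\le7Z$ and the following property. If a unit square has both a rightward edge and an upward edge along which $E$ increases, then a solution can be computed from that square.*

*Proof.* Call a lattice point a *corner* of a set in either of two cases:

- it belongs to the set, while its right and upper neighbours do not;
- it lies outside the set, while its left and lower neighbours lie inside.

A unit square in which both a rightward edge and an upward edge leave the set contains a corner.

Let $Y$ contain, for each active $v$, the column $\{(2v,j):1\le j\le2v\}$ and the row $\{(i,2v):2v<i\le2S(v)\}$. Omit from this row the points with $i=2u+1$, where $u>v$ is active. Consider the union of $Y$ with the quadrant $\{i\le2,\ j\le0\}$.

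The tip of the quadrant continues into the column of $v=1$, and each column continues into its row. Each piece of a row ends on a taller column, unless it ends at $(2S(v),2v)$ with $S(v)$ inactive. So corners of the first kind give solutions.

There are no corners of the second kind. For $j\le0$ this is clear. For odd $j>0$, the left neighbour would lie on a column, and then the lower neighbour is absent by the omission rule. For even $j>0$, the lower neighbour would lie on a column, and then so would the point itself.

Now take the staircase $\bigcup_{l\in\mathbb Z}\{i\le lZ,\ j\le-lZ\}$. Attach a translate of $Y$ as above at each of its corners of the first kind. Attach a point reflection of $Y$ to the complement at each corner of the second kind. These modifications are far enough apart not to interact. Every corner of the resulting set $\Omega$ gives a solution, and

$$\{i+j\le-2Z\}\subset\Omega\subset\{i+j\le2Z\}.$$

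Let $\Omega_l=\Omega+(5Zl,0)$ and $E(i,j)=5Z\min\{l:(i,j)\in\Omega_l\}$. The sets $\Omega_l$ are nested, and at most one of them splits any unit square. The function $E$ increases along an edge exactly when that edge leaves this set. Both claims follow. ∎

### C.3 Proofs of the Hardness Results

**Proof of Theorem 3.2**: On a unit square of the $(x,y)$-plane, let $(i_e,j_{e'})$ be the vertex with parities $(e,e')$. Define

$$F_{ee'}=\big(x+y-E(i_e,j_{e'})\big)\,\rho(x-e)\,\rho(y-e'),\qquad F=\sum_{e,e'}F_{ee'}.$$

Then $F_{ee'}=O(Z)$ and $\nabla F_{ee'}=O(ZM)$. On $[i,i+1]\times[j,j+1]$,

$$\partial_xF=1-\sum_{j'\in\{j,j+1\}}\big(E(i+1,j')-E(i,j')\big)\,\rho'(x-i-1)\,\rho(y-j'),$$

and $\rho'(x-i-1)\ge0$ there. The same holds for $\partial_yF$. By Lemma C.2, $\|\nabla F\|_2\ge1$ on every square that does not give a solution.

Each $F_{ee'}$ is approximated to within $1/100$ in $C^1$ by a sine recursion. Run Lemma C.1, then set $t\leftarrow x+y-t$, and then set

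$$t\leftarrow\delta^{-1}\sin(\delta t)\,\rho(x-e)\,\rho(y-e')$$

for an exponentially small $\delta$. Where Lemma C.1 does not guarantee the value of $E$, one factor $\rho$ and its derivative are $e^{-\Omega(M)}$. There both $F_{ee'}$ and the recursion are negligible. Some $M=\mathrm{poly}(|S|,K)$ suffices.

Multiply the four recursions by $\sigma=c/(Z^2M)$, for a small rational constant $c$. Apply Theorem 3.1, and label all four sequences $+1$. Put $\Psi(\theta,t)=\log(1+e^{-\Phi(\theta,t)})$. Its first and second derivatives are bounded, and $|\partial_t\Psi(\theta,0)|$ is bounded below. The chain rule gives

$$\nabla L(\theta)=\tfrac14\sigma2^K\,\partial_t\Psi(\theta,0)\,D\xi^\top(\nabla F+\mathrm{err})+O(1),\qquad\|\mathrm{err}\|_2\le\tfrac1{10}+O(\sigma Z^2M)\le\tfrac12 .$$

Take $K=O(|S|+k)$ large enough. Then $\|\nabla L(\theta)\|_2>2^k$, unless the square containing $(x,y)$ gives a solution.

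It remains to locate that square from $\theta$. For each parity class and each bit of $(i_e,j_{e'})$, the proof of Lemma C.1 gives a recursion with values in $[0,1]$ that outputs this bit. Scale it by $r$, apply Theorem 3.1 with the same $m$, and evaluate the network at $\theta$. For at least one parity class, this returns the lattice point nearest to $(x,y)$. Checking the squares adjacent to the four candidates produces a solution. ∎

**Proof of Corollary 3.3**: The loss is nonnegative, and it is bounded by a constant on $\mathcal B$. While the gradient norm exceeds $2^k$, the total length of the steps is at most $2^{-k}L(\theta_0)/c$. For large $k$, this is less than half the radius of $\mathcal B$. ∎

**Proof of Theorem 3.4**: Let $\mathcal B$ have rational centre $\theta^*$ and radius $\varrho$. Since $\|\mathbf h_t\|\le1$, every training loss is at most some constant $L_0$ on $\mathcal B$. Differentiating (1) twice and applying Gronwall's inequality bounds the gradient and Hessian of $L$ by $e^{O(1+\alpha T)}$ near $\mathcal B$.

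Run gradient descent from $\theta^*$ on

$$\tilde L=L+4L_0\varrho^{-2}\|\theta-\theta^*\|_2^2 .$$

The iterates stay within $\varrho/2$ of $\theta^*$. Each step lowers $\tilde L$ by $e^{-O(1+\alpha T)}$ until $\|\nabla\tilde L\|_2\le1$. At that point $\|\nabla L\|_2\le1+4L_0/\varrho$. Take $G=2+8L_0/\varrho$, which leaves room for rounding. This proves existence and the upper bound.

Rounding to a grid of spacing $e^{-O(1+\alpha T)}$ makes the step a polynomial-time neighbour map, with the rounded $\tilde L$ as its potential. Grid points with higher potential than $\theta^*$ are sent to $\theta^*$. So the problem is in PLS. Hardness follows from Theorem 3.2 with $2^k\ge G$, because $\alpha T\ge T^\delta/2$. ∎

**Proof of Theorem 3.5**: One-way functions give a pseudorandom function with $k$-bit keys and inputs [25, 26]. Take $K=2k$. Let the key be the last $k$ bits of the integer nearest to $x/2$.

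For each input $a\in\{0,1\}^k$, Lemma C.1 and Theorem 3.1 give a sequence $\mathbf X(a)$. Its label is the value of the pseudorandom function at $a$ whenever $x$ is within $0.6$ of an even integer. Draw $a$ uniformly, with $k=T^{\Omega(1)}$.

On each chord of $\mathcal B$ along the distinguished axis, $\xi_1$ has derivative bounded below and bounded second derivative. Hence $x\bmod2^{k+1}$ is exponentially close to uniform in total variation. So the event above has probability $0.6+o(1)$, and conditionally on it the key is nearly uniform. On that event, an efficient learner succeeds with probability at most $1/2+o(1)$. Its overall success probability is at most $0.7+o(1)<3/4$. ∎
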